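# Solution Sets in the Superlinear Regime of Proximal Newton-Like Methods Are Convex of Order $(1+p)q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Wright proved superlinear convergence of damped proximal Newton-like methods for possibly nonmonotone generalized equations. In their setting the Jacobian is $p$-Hölder continuous and positive semidefinite at solutions, and an error bound of order $q$ holds with $(1+p)q>1$. We ask which sets can be solution sets of such problems. We prove that the midpoint of two solutions at distance $h$ lies within $O(h^{(1+p)q})$ of the solution set, and that this exponent is always sharp. For $p=1$, the property characterizes bounded solution sets once one variable is added. In particular, the regime of quadratic convergence yields exactly the uniformly prox-regular sets. When $(1+p)q\le1$, every nonempty closed subset of $\mathbb R^n$ occurs. For regularized optimization with a Lipschitz gradient and an objective bounded below, the hypotheses of the superlinear regime force all stationary points to be global minimizers. For $p=q=1$, the compact finite-dimensional solution sets of these problems are, up to a smooth embedding, exactly the contractible sets of positive reach.

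## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $A:\mathcal H\to\mathcal H$ continuously differentiable, and $B$ maximal monotone. We study the solution set $\mathcal S$, assumed nonempty, of
$$0\in(A+B)(x).\tag{1.1}$$
Write
$$R(x):=x-(\mathrm{Id}+B)^{-1}(x-A(x)),\qquad r(x):=\|R(x)\|,\qquad d(x):=\operatorname{dist}(x,\mathcal S),$$
so that $\mathcal S=R^{-1}(0)$ is closed. For $p,q\in(0,1]$, we say that (1.1) belongs to $\mathcal P(p,q)$ if there are positive constants $\kappa,\epsilon,L,\zeta,\tau$ such that
$$d(x)\le\kappa\, r(x)^q\quad\text{whenever } r(x)\le\epsilon,\tag{1.2}$$
$$\|\nabla A(x)\|\le L,\quad\|\nabla A(x)-\nabla A(y)\|\le\zeta\|x-y\|^p\quad\text{whenever } d(x),d(y)<\tau,\tag{1.3}$$
$$\langle\nabla A(x)u,u\rangle\ge0\quad\text{for all }x\in\mathcal S,\ u\in\mathcal H.\tag{1.4}$$

This class comes from Lee and Wright [8], who analyze the iteration
$$x_{t+1}\approx(H_t+B)^{-1}(H_t-A)(x_t),\qquad H_t=J_t+c\,r(x_t)^\rho\,\mathrm{Id},\tag{1.5}$$
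under (1.2) and (1.3). Here $J_t$ is positive semidefinite, not necessarily self-adjoint, and $\|J_t-\nabla A(x_t)\|=O(r(x_t)^\theta)$ with $\theta\ge\rho$. Such operators exist throughout a neighborhood of $\mathcal S$, for some $\theta>0$, exactly when (1.4) holds. Indeed, the Jacobian at a nearby solution then works with $\theta=pq$. The best order that [8, Theorem 2.4] gives for the residuals is
$$\sigma:=(1+p)q,$$
and the convergence is superlinear if $\sigma>1$.

Since $A$ need not be monotone, $\mathcal S$ need not be convex, as a footnote in [8] observes. We ask what it can look like. Call a closed set $Z$ *convex of order* $s\in(1,2]$ if, for some $K$,
$$\operatorname{dist}\Big(\frac{x+y}2,Z\Big)\le K\|x-y\|^s\quad\text{for all }x,y\in Z.\tag{1.6}$$
It suffices to check this for small $\|x-y\|$. Our answer is that the order of convergence $\sigma$ is also the order of convexity of $\mathcal S$.

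### 1.1 Related Works

When $A$ is monotone, $\mathcal S$ is convex. This covers the convex problems for which proximal Newton methods were analyzed under error bounds in [13, 20]. Liu et al. [9] treat nonconvex objectives, with an emphasis on convergence rates.

The closest structural results concern smooth problems. Behling and Iusem [3] showed that a Lipschitzian error bound makes the solution set of a smooth equation locally a manifold. Rebjock and Boumal [15] proved that, at local minimizers of $C^2$ functions, this error bound is equivalent to the Morse–Bott property. Boumal, Criscitiello, and Rebjock [4] showed that the minimizer sets of smooth, globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds without boundary. Compact ones are therefore points. Sontag [18] extended this to weaker gradient-domination conditions. None of these results allows a set-valued term, and with one, $\mathcal S$ is generally not a manifold.

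Sets that are convex of order two are the sets of positive reach of Federer [7], called uniformly prox-regular in Hilbert space [14]. Bangert [2] described them as regular sublevel sets of weakly convex functions, an idea we use in our constructions. Related notions of approximate convexity appear in Shapiro [17].

### 1.2 Contributions

1. For every problem in $\mathcal P(p,q)$ with $\sigma>1$, the set $\mathcal S$ is convex of order $\sigma$ (Theorem 2.4). No symmetry of the Jacobian, compactness, or finite dimensionality is needed. A direct monotonicity argument gives only order $3/2$ when $p=q=1$, and we reach $\sigma$ by a bootstrap over dyadic scales.
2. For $p=1$ the converse holds. Every bounded set that is convex of order $2q$ is a solution set after one variable is added, and one quadratic map $A$ serves for all such sets (Theorem 3.1). For every $p$, the exponent $\sigma$ and the threshold $\sigma>1$ are sharp (Propositions 3.2 and 3.3).
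3. For regularized optimization, $\mathcal S$ is contractible and consists of global minimizers (Theorem 4.2). This removes convexity from the line search theorem of [8] (Corollary 4.3). We also characterize the compact solution sets for $p=q=1$ (Theorem 4.4), giving a nonsmooth counterpart to the characterization in [4].

### 1.3 Notation

The letters $c,C$ denote positive constants that depend only on the problem and may change between occurrences. We write $d_Z:=\operatorname{dist}(\cdot,Z)$, $N_D$ for the normal cone of a convex set $D$, and $M(x):=\frac12(\nabla A(x)+\nabla A(x)^*)$. The definition and nonexpansiveness of the resolvent give
$$r(x)\le\|v\|\quad\text{for all }v\in(A+B)(x),\tag{1.7}$$
$$R(x)+A(x')-A(x)\in(A+B)(x'),\quad\text{where }x':=x-R(x).\tag{1.8}$$

### 1.4 Organization

Section 2 establishes the geometry of $\mathcal S$. Section 3 constructs problems with prescribed solution sets, and Section 4 treats optimization. A topological construction is deferred to Appendix A.

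## 2. Geometry of the Solution Set

Throughout this section, (1.1) belongs to $\mathcal P(p,q)$ and $\sigma>1$.

### 2.1 Convexity of Order $\sigma$

By (1.3),
$$\|A(w)-A(x)-\nabla A(x)(w-x)\|\le\zeta\|w-x\|^{1+p}\quad\text{for }x\in\mathcal S,\ \|w-x\|<\tau.\tag{2.1}$$
We measure the failure of monotonicity between two solutions by
$$E(x,y):=-\langle A(x)-A(y),x-y\rangle .$$
Since $-A(x)\in B(x)$ on $\mathcal S$, monotonicity of $B$, (2.1), and (1.4) give, for $x,y\in\mathcal S$ with $h=\|x-y\|<\tau$,
$$0\le E(x,y)\le\zeta h^{2+p}-\langle M(x)(y-x),y-x\rangle\le\zeta h^{2+p}.\tag{2.2}$$
Our first estimate comes from a damped Newton-like step taken at the midpoint.

**Lemma 2.1.** *There is $h_1>0$ such that, for $x,y\in\mathcal S$ with $h=\|x-y\|\le h_1$,*
$$d\Big(\frac{x+y}2\Big)\le C\big(h^\sigma+E(x,y)^{q/(1+q)}\big).\tag{2.3}$$
*In particular, $\mathcal S$ is convex of order $s_1:=(\sigma+q)/(1+q)>1$.*

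*Proof.* Let $h>0$, and put
$$m=\tfrac12(x+y),\quad\bar A=\tfrac12(A(x)+A(y)),\quad J=\nabla A(x),$$
$$\delta=h^\sigma+E(x,y)^{q/(1+q)},\quad\mu=\delta^{1/q-1}.$$
By (2.2), $\delta\le Ch^{s_1}\le h$ for small $h$. The operator $J+B$ is maximal monotone, so there is $w=m+u$ with
$$b:=-\bar A-Ju-\mu u\in B(w).$$
Average the inequalities $\langle b+A(x),w-x\rangle\ge0$ and $\langle b+A(y),w-y\rangle\ge0$. This gives
$$0\le\langle b+\bar A,u\rangle+\tfrac14E(x,y)\le-\mu\|u\|^2+\tfrac14\delta^{1+1/q}.$$
Hence $\|u\|\le\delta/2$ and $\|w-x\|\le h$. Next,
$$A(w)+b=\big[A(w)-A(x)-J(w-x)\big]-\tfrac12\big[A(y)-A(x)-J(y-x)\big]-\mu u.$$
By (1.7) and (2.1), $r(w)\le2\zeta h^{1+p}+\mu\delta\le(2\zeta+1)\delta^{1/q}$. For small $h$ we may apply (1.2), obtaining $d(m)\le\|u\|+d(w)\le C\delta$. ∎

To improve on $s_1$ we need a better bound on $E$. We obtain one by joining solutions inside $\mathcal S$.

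**Lemma 2.2.** *Let $Z$ be convex of order $s>1$. There is $h_0>0$ such that any $x,y\in Z$ with $h=\|x-y\|\le h_0$ are joined by a $2h$-Lipschitz curve $\gamma:[0,1]\to Z$ with the following property. If $x_{k,j}:=\gamma(j2^{-k})$ and $m_{k,j}:=\frac12(x_{k,j}+x_{k,j+1})$, then*
$$\|x_{k+1,2j+1}-m_{k,j}\|\le2d_Z(m_{k,j}).\tag{2.4}$$

*Proof.* Starting from $x_{0,0}=x$ and $x_{0,1}=y$, choose points of $Z$ recursively to satisfy (2.4). The numbers $\ell_k=\max_j\|x_{k,j+1}-x_{k,j}\|$ obey
$$\ell_{k+1}\le\tfrac12\ell_k(1+4K\ell_k^{s-1}).$$
For small $h_0$, induction first gives $\ell_k\le(3/4)^kh$, and then
$$\ell_k\le2^{-k}h\exp\Big(4Kh^{s-1}\sum_{i\ge0}(3/4)^{i(s-1)}\Big)\le2^{1-k}h.$$
Thus $\gamma$ is $2h$-Lipschitz on the dyadic rationals. It extends to $[0,1]$ because $Z$ is complete. ∎

Fix such an $h_0\le\min\{1,h_1,\tau/3\}$ for $Z=\mathcal S$ and $s=s_1$.

**Lemma 2.3.** *If $x,y\in\mathcal S$ and $h=\|x-y\|\le h_0$, then*
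$$\|M(x)(y-x)\|\le Ch^{1+p}.\tag{2.5}$$
*If $\nabla A$ is self-adjoint on $\mathcal S$, then also $A(x)=A(y)$.*

*Proof.* For $x'\in\mathcal S$ we have $0\preceq M(x')\preceq L\,\mathrm{Id}$. So (2.2) gives, for nearby $y'\in\mathcal S$,
$$\|M(x')(y'-x')\|^2\le L\langle M(x')(y'-x'),y'-x'\rangle\le L\zeta\|y'-x'\|^{2+p}.$$
The curve of Lemma 2.2 therefore satisfies $M(\gamma(t))\gamma'(t)=0$ wherever it is differentiable, which is almost everywhere. Consequently,
$$M(x)(y-x)=\int_0^1\big(M(x)-M(\gamma(t))\big)\gamma'(t)\,dt,$$
and the integral has norm at most $\zeta(2h)^{1+p}$. In the self-adjoint case, $(A\circ\gamma)'=M(\gamma)\gamma'=0$ almost everywhere. ∎

**Theorem 2.4.** *The solution set of every problem in $\mathcal P(p,q)$ with $\sigma=(1+p)q>1$ is convex of order $\sigma$.*

*Proof.* Suppose that for some $K\ge1$ and $s\in[1,\sigma]$,
$$d\Big(\frac{x+y}2\Big)\le K\|x-y\|^s\quad\text{for all }x,y\in\mathcal S\text{ with }\|x-y\|\le h_0.\tag{2.6}$$
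This holds for $s=1$ and every $K\ge1$. We show that $s$ can be increased. All constants below are independent of $K$ and $s$.

For $a,b,z\in\mathcal S$ and $u=\frac12(a+b)-z$, expanding the inner products gives the parallelogram identity
$$E(a,b)=2E(a,z)+2E(z,b)+4\big\langle u,\tfrac12(A(a)+A(b))-A(z)\big\rangle.\tag{2.7}$$
Suppose $\|a-z\|,\|b-z\|\le\ell\le h_0$. By (2.1), the last inner product is at most $\langle u,M(z)u\rangle+\zeta\|u\|\ell^{1+p}$. Since $u$ is the average of $a-z$ and $b-z$, (2.5) gives $\|M(z)u\|\le C\ell^{1+p}$. Hence
$$E(a,b)\le2E(a,z)+2E(z,b)+C\|u\|\ell^{1+p}.\tag{2.8}$$

Now fix $x,y\in\mathcal S$ with $h=\|x-y\|\le h_0$, take the points of Lemma 2.2, and define
$$E_k:=2^k\sum_{j=0}^{2^k-1}E(x_{k,j},x_{k,j+1}).$$
Apply (2.8) with $(a,z,b)=(x_{k,j},x_{k+1,2j+1},x_{k,j+1})$ and $\ell=2^{-k}h$. By (2.4) and (2.6), $\|u\|\le2K(2\ell)^s\le8K\ell^s$. Summing over $j$ and using $s\ge1$, we obtain
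$$E_k-E_{k+1}\le CK4^k(2^{-k}h)^{1+p+s}\le CK2^{-kp}h^{1+p+s}.$$
By (2.2), $E_k\le\zeta4^k(2^{1-k}h)^{2+p}\to0$. Summation over $k$ therefore yields
$$E(x,y)=E_0\le CKh^{1+p+s}.$$

Insert this bound into (2.3). Since $h\le1$ and $q/(1+q)\le1/2$, we get
$$d\Big(\frac{x+y}2\Big)\le C_*K^{1/2}h^{s'},\qquad s':=\frac{\sigma+qs}{1+q}\in[s,\sigma],$$
with $C_*$ independent of $K$ and $s$. Take $K=\max\{1,C_*^2\}$. Then (2.6) for $s$ implies (2.6) for $s'$ with the same $K$. The iterates of $s\mapsto s'$ starting at $1$ converge to $\sigma$, so (2.6) holds for $s=\sigma$. ∎

### 2.2 Normals and Projections

The midpoint inequality controls normals and arbitrary convex combinations as well.

**Lemma 2.5.** *Let $Z$ be convex of order $s\in(1,2]$. There is $K_1>0$ with the following properties.*

(a) *If $x$ is a nearest point in $Z$ to $z\notin Z$ and $\nu=(z-x)/\|z-x\|$, then $\langle\nu,y-x\rangle\le K_1\|y-x\|^s$ for all $y\in Z$.*

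(b) *If $z=\sum_i\lambda_ix_i$ is a finite convex combination of points of $Z$ and $V=\sum_i\lambda_i\|x_i-z\|^2$, then $d_Z(z)\le2K_1V^{s/2}$.*

*Proof.* (a) We may assume that $h=\|y-x\|$ is small. With $\gamma$ from Lemma 2.2, put $v_k=2^k(\gamma(2^{-k})-x)$. By (2.4),
$$\|v_{k+1}-v_k\|\le2^{k+2}K(2^{1-k}h)^s.$$
These bounds are summable, so $\|v_k-(y-x)\|\le K_1h^s$ for all $k$. As $x$ is a nearest point,
$$\langle\nu,v_k\rangle\le\frac{2^{-k}\|v_k\|^2}{2\|z-x\|}\to0,$$
and (a) follows.

(b) Assume $z\notin Z$. Points having a nearest point in $Z$ are dense [5, Chapter 1]. Take such a point $z'$ near $z$, with nearest point $x$ and normal $\nu$. By (a) and Jensen's inequality,
$$\langle\nu,z-x\rangle\le K_1\sum_i\lambda_i\|x_i-x\|^s\le K_1(V+\|z-x\|^2)^{s/2}.$$
Letting $z'\to z$ gives $d_Z(z)\le K_1(V+d_Z(z)^2)^{s/2}$. Finally, $d_Z(z)^2\le V$. ∎

Part (b) was deduced from (a) alone, and it contains (1.6). The three properties are thus equivalent. For $s=2$, property (a) is uniform prox-regularity. Such a set has a single-valued Lipschitz projection on a tube of positive radius [14, Section 4], so we obtain the following.

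**Corollary 2.6.** *For every problem in $\mathcal P(1,1)$, the set $\mathcal S$ is uniformly prox-regular. Each point within a fixed positive distance of $\mathcal S$ has a unique nearest solution, which depends Lipschitz continuously on the point.*

## 3. Problems with a Prescribed Solution Set

We use a theorem of Rockafellar [16]. Let $\Phi(z,y)$ be finite, continuous, and convex-concave on a product of nonempty closed convex subsets of Hilbert spaces. Then its *saddle operator* $\partial_z\Phi\times\partial_y(-\Phi)$, with subdifferentials taken relative to those sets, is maximal monotone.

### 3.1 A Converse for Lipschitz Jacobians

**Theorem 3.1.** *Let $Z$ be a nonempty closed bounded subset of a Hilbert space $X$, and let $q\in(1/2,1]$. Then $Z\times\{0\}$ is the solution set of a problem in $\mathcal P(1,q)$ on $X\times\mathbb R$ if and only if $Z$ is convex of order $2q$. One can always take*
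$$A(z,y)=\big(-yz,\ \tfrac12\|z\|^2\big).\tag{3.1}$$

*Proof.* Necessity follows from Theorem 2.4. For sufficiency, let $\|x\|\le b$ on $Z$.

*Step 1: a convex function that detects $Z$.* Define
$$\phi(z):=\inf\Big\{\tfrac12\sum_i\lambda_i\|x_i\|^2+(b+1)\|z-z'\|+\tfrac12\|z-z'\|^2\Big\},$$
where the infimum is over finite convex combinations $z'=\sum_i\lambda_ix_i$ of points of $Z$. This is an infimal convolution of convex functions. It is nonnegative and bounded on bounded sets, hence convex and continuous.

Put $g=\phi-\frac12\|\cdot\|^2$. With $V=\sum_i\lambda_i\|x_i-z'\|^2$, the expression in braces is at least $\frac12\|z\|^2+\frac12V+\|z-z'\|$. Lemma 2.5(b) gives $d_Z(z)\le\|z-z'\|+2K_1V^q$. Therefore
$$g\ge c\min\{d_Z,d_Z^{1/q}\},\qquad g=0\text{ on }Z.\tag{3.2}$$
If $z+\xi\in\partial\phi(z)$, the subgradient inequality tested at points of $Z$ gives
$$g(z)\le\|\xi\|d_Z(z)+\tfrac12d_Z(z)^2.$$
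Since $2q>1$, we can choose $\eta\in(0,1]$ so that $g(z)\le2\eta$ implies $d_Z(z)\le1$, $d_Z(z)\le Cg(z)^q$, and $d_Z(z)^2\le g(z)$. Then
$$\|\xi\|\ge c\,g(z)^{1-q}\quad\text{whenever }0<g(z)\le2\eta.\tag{3.3}$$

*Step 2: the operator.* Let $\psi(y)=\min\{y^{1/q},\eta\}$, and let $B$ be the saddle operator of $y\phi(z)-\int_0^y\psi$ on $X\times[0,\infty)$. The elements of $(A+B)(z,y)$ are
$$e=(e_1,e_2)=\big(y\xi,\ \psi(y)-g(z)+\nu\big),\qquad z+\xi\in\partial\phi(z),\quad\nu\in N_{[0,\infty)}(y).\tag{3.4}$$
Every point of $Z\times\{0\}$ is thus a solution. At $(z,0)$ the Jacobian of $A$ is the skew-adjoint map $(u,v)\mapsto(-vz,\langle z,u\rangle)$. Also, $\nabla A$ is Lipschitz, and bounded on bounded sets.

It remains to prove that $\operatorname{dist}(w,Z\times\{0\})\le Cr(w)^q$ whenever $r(w)$ is small. This also excludes other solutions.

*Step 3: the error bound.* Let $r=r(w)\le1$ and $(z,y)=w-R(w)$. By (1.8) and (3.1), some element (3.4) satisfies
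$$\|e_1\|\le(2+\|z\|+y)r,\qquad|e_2|\le(2+\|z\|)r.$$
Moreover, $|\psi(y)-g(z)|\le|e_2|$. This is clear for $y>0$, and for $y=0$ it follows from $\nu\le0$.

Hence $g(z)\le\eta+(2+\|z\|)r$, while $\|z\|\le b+1+Cg(z)$ by (3.2). For $r$ below a fixed threshold, these inequalities imply $g(z)\le2\eta$, and so $\|z\|\le b+1$. With $C_0=b+3$ we obtain
$$|\psi(y)-g(z)|\le C_0r,\qquad\frac y{1+y}\|\xi\|\le C_0r.$$
If $\psi(y)>2C_0r$, then $g(z)\ge\psi(y)/2>0$. Since $y/(1+y)\ge\psi(y)^q/2$, (3.3) then gives
$$C_0r\ge c\,\psi(y)^q\,\psi(y)^{1-q}=c\,\psi(y).$$
In either case $\psi(y)+g(z)\le Cr$. For small $r$ this forces $\psi(y)=y^{1/q}$, and we conclude that
$$\operatorname{dist}(w,Z\times\{0\})\le r+y+d_Z(z)\le Cr^q.\qquad∎$$

### 3.2 Sharpness

**Proposition 3.2.** *For all $p,q\in(0,1]$ with $\sigma>1$, some problem in $\mathcal P(p,q)$ on $\mathbb R^3$ has solution set*
$$Z=\{(u,v,0): |u|\le1,\ 0\le v\le|u|^\sigma\}.$$
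*This set satisfies (1.6) for no exponent $s>\sigma$.*

*Proof.* The function $k(u,y)=y(u^2+y^2)^{(1+p)/2}$ is positively homogeneous of degree $2+p$ and smooth off the origin, so its Hessian is $p$-Hölder continuous. Set $A(u,v,y)=(-k_u,0,k_y)$. As $k$ is odd in $y$, the Jacobian of $A$ is skew-symmetric at $y=0$. Let $B$ be the saddle operator of
$$y\max\{v^{1/q},|u|^{1+p}\}-\tfrac q{1+q}y^{1+1/q}\quad\text{on }([-1,1]\times[0,1])\times[0,1].$$
All points of $Z$ are solutions.

Let $e\in(A+B)(u,v,y)$ and $g=\max\{v^{1/q}-|u|^{1+p},0\}$. Then
$$e_3=y^{1/q}-g+(k_y-|u|^{1+p})+\nu,\qquad\nu\in N_{[0,1]}(y),$$
and differentiation shows that $0\le k_y-|u|^{1+p}\le3y^{1+p}\le3y^{1/q}$. Using the sign of $\nu$, and $g\le1$ when $y=1$, we find
$$y^{1/q}\le g+\|e\|,\qquad g\le4y^{1/q}+\|e\|.$$
If $g>0$, then $v>0$ and $e_2\ge yv^{1/q-1}\ge yg^{1-q}$. So $y^{1/q}>2\|e\|$ would imply $g\ge y^{1/q}/2$ and then $\|e\|\ge y^{1/q}/2$, a contradiction. Thus $y^{1/q}\le2\|e\|$ and $g\le9\|e\|$, whence
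$$d_Z(u,v,y)\le y+g^q\le C\|e\|^q.$$
It follows that $\mathcal S=Z$. The domain of $B$ is bounded and $A$ is Lipschitz on bounded sets, so (1.8) yields (1.2).

For small $t>0$, points of $Z$ with $|u|\le t^\sigma$ have $v\le t^{\sigma^2}\le t^\sigma/2$. The midpoint of $(\pm t,t^\sigma,0)$ therefore has distance at least $t^\sigma/2$ from $Z$. ∎

**Proposition 3.3.** *If $\sigma\le1$, every nonempty closed set $Z\subset\mathbb R^n$ is the solution set of a problem in $\mathcal P(p,q)$ on $\mathbb R^n$ with $B=0$.*

*Proof.* The regularized distance [19, Chapter VI] is a function $\Delta$, smooth off $Z$, with $c\,d_Z\le\Delta\le Cd_Z$, $\|\nabla\Delta\|\le C$, and $\|\nabla^2\Delta\|\le C/d_Z$. Take $A=\Delta^{1+p}e$ for a unit vector $e$. Then $\|\nabla A\|\le Cd_Z^p$ everywhere, which gives (1.4), and $\|\nabla^2A\|\le Cd_Z^{p-1}$ off $Z$.

Hölder continuity of $\nabla A$ follows from the second bound when $\|x-y\|\le d_Z(x)/2$, and from the first otherwise. Finally, $d_Z\le Cr^{1/(1+p)}\le Cr^q$ when $r\le1$. ∎

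**Remark 3.4.**

1. Condition (1.4) cannot be dropped. For any nonempty closed $Z$ and unit vector $e$, take $A=-\mathrm{Id}$ and $B(x)=x+d_Z(x)e$. Then $B$ is continuous and monotone, $\mathcal S=Z$, and (1.2) and (1.3) hold with $p=q=1$.
2. Corollary 2.6 fails for $p=1$ and $1/2<q<1$, where nearest solutions need not even exist. Let $D=\operatorname{diag}(j/(j+1))_{j\ge1}$ on $\ell^2$, and let
$$Z=\{(u,v):\|u\|\le1,\ 0\le v\le\|Du\|^{2q}\}.$$
The parallelogram law, with concavity and subadditivity of $t^q$, shows that $Z$ is convex of order $2q$. So Theorem 3.1 applies. For $t>0$, the point $(0,t)$ has distance less than $t$ from $Z$, because $2q<2$. A nearest point would thus have $u\ne0$, but $u$ can be replaced by a shorter vector with the same $\|Du\|$. The proofs in [8] select a nearest solution, but any solution within twice the distance serves there equally well.

## 4. Regularized Optimization Without Convexity

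We turn to
$$\min_{x\in\mathcal H}F(x):=f(x)+\Psi(x),\tag{4.1}$$
where $\Psi$ is proper, closed, and convex, $f$ is $C^2$ with a globally $L$-Lipschitz gradient, and $F$ is bounded below. We write $\partial F=\nabla f+\partial\Psi$ and let $\mathcal S$ be the set of stationary points. We say that (4.1) belongs to $\mathcal O(p,q)$ if (1.2)–(1.4) hold for $A=\nabla f$ and $B=\partial\Psi$. Convexity of $f$ is not assumed, even near $\mathcal S$.

### 4.1 Global Optimality

The new input here is Lemma 2.3. We combine it with an Ekeland argument of the kind used in [12] and with the finite-length argument of Attouch and Bolte [1]. Retraction along descent trajectories goes back to Łojasiewicz; see [4].

**Lemma 4.1.** *Let (4.1) belong to $\mathcal O(p,q)$ with $\sigma>1$. Then $\nabla f$ and $F$ are locally constant on $\mathcal S$. Moreover, there is $\tau_1>0$ such that, for $x\in\mathcal S$ and $\|z-x\|\le\tau_1$,*
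$$F(z)-F(x)\ge c\,d(z)^{1+1/q},\tag{4.2}$$
$$F(z)-F(x)\le C\|v\|^{1+q}\quad\text{for all }v\in\partial F(z).\tag{4.3}$$

*Proof.* By Lemma 2.3, $\nabla f$ is locally constant on $\mathcal S$. Let $x,x'\in\mathcal S$ be within distance $h_0$. Then $\nabla f$ has a constant value $\bar g$ along the curve joining them, so $f(x')-f(x)=\langle\bar g,x'-x\rangle$. Since $-\bar g\in\partial\Psi(x)\cap\partial\Psi(x')$, the increment of $\Psi$ is the opposite. Thus $F(x')=F(x)$.

Let $\|z-x\|\le h_0/3$, and let $x'\in\mathcal S$ be almost nearest to $z$. Then $F(x')=F(x)$, and $\nabla^2f\succeq-\zeta\|z-x'\|^p\,\mathrm{Id}$ on $[x',z]$. Taylor's formula and the subgradient inequalities for $\Psi$ give, as $\|z-x'\|\to d(z)$,
$$-\zeta d(z)^{2+p}\le F(z)-F(x)\le\|v\|d(z)+\zeta d(z)^{2+p},\tag{4.4}$$
where only the upper bound requires $v\in\partial F(z)$. Now $d(z)\le C\|v\|^q$ by (1.2), (1.7), and $d(z)\le1$. Since $2+p>1+1/q$, (4.3) follows.

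Choose $c$ with $4c\le\epsilon$ and $\kappa(4c)^q<1/2$, and then $\tau_1\le h_0/6$ with $8\zeta\tau_1^{1+p-1/q}\le c$. Suppose (4.2) fails at $z$, and write $\delta=d(z)>0$. By (4.4), $F(z)$ is within $2c\delta^{1+1/q}$ of the infimum of $F$ on the closed ball of radius $\delta$ about $z$. Ekeland's principle [6] provides $w$ with $\|w-z\|\le\delta/2$ and $\operatorname{dist}(0,\partial F(w))\le4c\delta^{1/q}$. Then $\delta/2\le d(w)\le\kappa(4c)^q\delta$, a contradiction. ∎

Let $P(z):=\operatorname{prox}_{\Psi/L}(z-\nabla f(z)/L)$. This map is $2$-Lipschitz, fixes $\mathcal S$, and satisfies the standard bounds
$$F(P(z))\le F(z)-\tfrac L2\|P(z)-z\|^2,\qquad\operatorname{dist}(0,\partial F(P(z)))\le2L\|P(z)-z\|\le Cr(z).\tag{4.5}$$

**Theorem 4.2.** *Let (4.1) belong to $\mathcal O(p,q)$ with $\sigma>1$. Then $\mathcal S$ is contractible, $\mathcal S=\arg\min F$, and $\nabla f$ is constant on $\mathcal S$.*

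*Proof.* Let $x\in\mathcal S$, and put
$$z_k=P^k(z_0),\qquad\ell_k=\|z_{k+1}-z_k\|,\qquad D_k=(F(z_k)-F(x))^{q/(1+q)}.$$
Suppose $k\ge1$ and $z_k,z_{k+1}$ are within $\tau_1$ of $x$, so that $D_k,D_{k+1}$ are defined by (4.2). Concavity of $t^{q/(1+q)}$, (4.3), and (4.5) give $\ell_k^2\le C\ell_{k-1}(D_k-D_{k+1})$. Hence
$$2\ell_k\le\ell_{k-1}+C(D_k-D_{k+1}).$$
If $z_0,\dots,z_m$ are within $\tau_1/2$ of $x$, then $z_{m+1}$ is within $\tau_1$. We may then sum, using $D_1\le C\ell_0^q$ and $\ell_0\le3\|z_0-x\|$, to get
$$\sum_{k=0}^m\ell_k\le C\|z_0-x\|^q.$$
For small $\|z_0-x\|$, this places $z_{m+1}$ within $\tau_1/2$ of $x$. By induction, there is $\tau_2>0$ such that
$$\sum_{k\ge0}\ell_k\le Cd(z_0)^q\quad\text{whenever }d(z_0)<\tau_2.\tag{4.6}$$

For arbitrary $z_0$, (4.5) and the lower bound on $F$ give $\ell_k\to0$. Hence $r(z_k)\to0$ and $d(z_k)\to0$. By (4.6), $z_k$ converges to a point $\pi(z_0)\in\mathcal S$.

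Given $\eta\in(0,\tau_2)$, choose $k$ with $d(P^k(z_0))<\eta$. The same inequality holds for all $z$ near $z_0$, so for these $z$,
$$\|\pi(z)-\pi(z_0)\|\le\|P^k(z)-P^k(z_0)\|+2C\eta^q.$$
Thus $\pi$ is a continuous retraction of $\mathcal H$ onto $\mathcal S$, and $\mathcal S$ is contractible. In particular it is connected, so $F$ and $\nabla f$ are constant on it. Lower semicontinuity gives $F(\pi(z))\le F(z)$ for all $z$, so this constant value of $F$ is its minimum. ∎

Constancy of $\nabla f$ on $\mathcal S$ extends a property of convex programs due to Mangasarian [10].

The line search method of [8] computes an inexact step $\tilde p_t=\tilde x_{t+1}-x_t$ from (1.5), with self-adjoint $J_t$. It backtracks from $\alpha=1$ until $x_{t+1}=P(x_t+\alpha\tilde p_t)$ decreases $F$ by a fixed multiple of $\alpha^2\|\tilde p_t\|^{2+\delta}$. Its fast convergence is proved in [8, Theorem 3.3] for convex $f$.

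**Corollary 4.3.** *Let (4.1) belong to $\mathcal O(p,q)$. Run this method from any point with $\delta=2$ and $0<\rho\le\theta\le1$, and suppose that*
$$\omega:=\min\{(1+\rho)q,\ \sigma,\ (\sigma-\rho)(1+p)\}>1.$$
*Unless the method stops at a global minimizer, it eventually takes only unit steps, and $d(x_t)$, $r(x_t)$, and $F(x_t)-\min F$ converge to zero with $Q$-order at least $\omega$.*

*Proof.* Write $d_t=d(x_t)$. Without using convexity of $f$, [8, Lemma 3.2] gives $r(x_t)\to0$, and the proofs of [8, Theorems 2.3 and 2.4] give
$$r(\tilde x_{t+1})=O(d_t^{\omega/q}),\qquad\|\tilde p_t\|=O\big(d_t^{\min\{1,(\sigma-\rho)/q\}}\big).$$
Since $q>1/2$ and $\sigma-\rho>1/2$, we have $\|\tilde p_t\|^4=o(d_t^{1+1/q})$. By (4.5), $F$ has a subgradient of norm $O(d_t^{\omega/q})$ at $x^+=P(\tilde x_{t+1})$. Theorem 4.2 and (4.3) then yield
$$r(x^+)=O(d_t^{\omega/q}),\qquad d(x^+)=O(d_t^\omega),\qquad F(x^+)-\min F=O\big(d_t^{\omega(1+1/q)}\big).$$
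On the other hand, $F(x_t)-\min F\ge c\,d_t^{1+1/q}$ by (4.2). So $x^+$ is accepted for large $t$, and these bounds with (1.2) give the three rates. ∎

### 4.2 Compact Solution Sets

For $p=q=1$, we now know that $\mathcal S$ is contractible and has positive reach. For compact sets in finite dimensions there is no further restriction, up to a smooth embedding. As in [4], the construction uses extra dimensions and differential topology.

**Theorem 4.4.** *Let $Z\subset\mathbb R^n$ be nonempty and compact. Regard it as a subset of $\mathbb R^N$, where $N=\max\{n+3,6\}$, and put*
$$\chi(z)=\sqrt{1+\|z\|^2},\qquad\hat Z=\{(z,\chi(z)):z\in Z\}\subset\mathbb R^{N+1}.$$
*Then $\hat Z$ is the solution set of a problem in $\mathcal O(1,1)$ if and only if $Z$ is contractible and has positive reach. One can always take*
$$f(z,t)=\sqrt{1+(t-\chi(z))^2},$$
*with $\Psi$ the indicator function of a closed convex set.*

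*Proof.* If $\hat Z$ is such a solution set, it is contractible and convex of order two by Theorems 4.2 and 2.4. Both properties pass to $Z$ under the coordinate projection, because $\chi$ is Lipschitz.

Conversely, take $\phi$ and $g=\phi-\chi$ from Lemma A.1, and let $\Psi$ be the indicator of the epigraph of $\phi$. The function $f$ is bounded below and has bounded derivatives of orders one to three. It attains its unconstrained minimum at every point of $\hat Z$. These points are therefore stationary, and $\nabla^2f\succeq0$ there.

For feasible $(z,t)$, put $y=t-\chi(z)\ge g(z)\ge0$ and $\beta=y/\sqrt{1+y^2}$. Every $e\in\partial F(z,t)$ has the form
$$e=\beta(-\nabla\chi(z),1)+\lambda(\nabla\chi(z)+\xi,-1),$$
where $\nabla\chi(z)+\xi\in\partial\phi(z)$, $\lambda\ge0$, and $\lambda=0$ unless $y=g(z)$. Thus
$$e_2=\beta-\lambda,\qquad e_1+e_2\nabla\chi(z)=\lambda\xi.$$
If $y$ and $\lambda$ are both positive, then $z\notin Z$, so $\|\xi\|\ge c$ and $\lambda\le C\|e\|$. In all cases, therefore, $\beta\le C\|e\|$. For small $\|e\|$ we obtain
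$$\operatorname{dist}((z,t),\hat Z)\le y+2d_Z(z)\le Cy\le C\|e\|.$$
Hence $\mathcal S=\hat Z$, and (1.8) gives (1.2) with $q=1$. ∎

## 5. Conclusions

The condition $(1+p)q>1$ of [8] is exactly the condition under which the hypotheses constrain the shape of the solution set. Above this threshold the set is convex of order $(1+p)q$, and at or below it any nonempty closed subset of $\mathbb R^n$ occurs. For Lipschitz Jacobians, convexity of order $2q$ describes the bounded solution sets completely, up to one added variable.

Two converses remain open. For $p<1$ we have shown that the exponent is sharp, but not that every bounded set of that order occurs. For optimization problems, our characterization covers only $p=q=1$ and compact sets in finite dimensions.

## Appendix A. A Topological Lemma

We use the $h$-cobordism theorem in the following form [11, Theorem 9.1]. Let $Y$ be a compact smooth manifold of dimension at least six with boundary $\Sigma\sqcup\Sigma'$. If $Y$, $\Sigma$, and $\Sigma'$ are connected and simply connected, and $H_*(Y,\Sigma)=0$, then $Y$ is diffeomorphic to $\Sigma\times[0,1]$.

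**Lemma A.1.** *In the notation of Theorem 4.4, let $Z$ be contractible with positive reach. There is a convex function $\phi:\mathbb R^N\to\mathbb R$ such that $g=\phi-\chi$ vanishes on $Z$, $g\ge c\,d_Z$, and*
$$\operatorname{dist}(\nabla\chi(z),\partial\phi(z))\ge c\quad\text{for all }z\notin Z.$$

*Proof.* Choose $a>0$ with $5a$ less than the reach of $Z$ in $\mathbb R^N$, and let $T=\{d_Z<5a\}$. By [7, Theorem 4.8], the projection onto $Z$ is continuous on $T$, and $d_Z$ is $C^1$ on $T\setminus Z$. The latter set is a disjoint union of open normal segments, along each of which $d_Z$ increases from $0$ to $5a$ at unit speed. Consequently, on $T$,
$$d_Z(z)=\max\Big\{0,\ \sup_{d_Z(w)\ge5a}\big(5a-\|z-w\|\big)\Big\}.$$
The functions in the supremum have locally uniformly bounded Hessians on $T$. So $d_Z$ is locally weakly convex there, meaning locally convex after a quadratic is added.

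By mollification, choose a smooth $\tilde d$ with $|\tilde d-d_Z|<a/10$ everywhere and $\langle\nabla\tilde d,\nabla d_Z\rangle>1/2$ on $\{a\le d_Z\le4a\}$. Then $W=\{\tilde d\le3a\}$ is a compact smooth manifold, and its boundary $\Sigma$ meets each normal segment exactly once. Both $W$ and $T$ deformation retract onto $Z$, so they are contractible. Also, $T\setminus Z$ is homeomorphic to $\Sigma\times(0,5a)$.

Since $Z$ lies in a subspace of codimension at least three, paths and discs in $T$ can be moved off $Z$ by general position. Thus $T\setminus Z$, and with it $\Sigma$, is connected and simply connected.

Let $D=\{\|z\|\le b\}$ contain $W$ in its interior, and put $Y=D\setminus\operatorname{int}W$. Since $D$ and $\Sigma$ are connected, so is $Y$. Van Kampen's theorem gives $\pi_1(Y)\cong\pi_1(D)=1$, and excision gives $H_*(Y,\Sigma)\cong H_*(D,W)=0$. By the $h$-cobordism theorem, there is a smooth $\vartheta:Y\to[0,1]$ without critical points that equals $0$ on $\Sigma$ and $1$ on $\partial D$. Define the continuous function
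$$g_0(z)=\begin{cases}\max\{d_Z(z),\,2\tilde d(z)-2a\},&z\in W,\\ 4a+\Lambda_1\vartheta(z),&z\in Y,\\ 4a+\Lambda_1+\Lambda_2(\|z\|-b),&z\notin D.\end{cases}$$
It equals $d_Z$ where $d_Z\le1.8a$, and it equals $2\tilde d-2a$ on the part of $W$ near $\Sigma$.

Choose $\Lambda_1$ and then $\Lambda_2$ so large that the outward normal derivative of $g_0$ jumps upward across $\Sigma$ and across $\partial D$. Near each of these hypersurfaces, $g_0$ is then the maximum of two smooth functions. On the hypersurface, both gradients are positive multiples of the outward normal. Hence $g_0$ is locally weakly convex everywhere, and it is locally convex outside $D$.

The Clarke subgradients of $g_0$ are bounded away from zero off $Z$. In $\operatorname{int}W\setminus Z$, their inner product with the unit vector $\nabla d_Z$ is at least one. On $Y$ the bound follows from compactness, and outside $D$ their norm is $\Lambda_2$. Also $g_0\ge c\,d_Z$.

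Finally, $\chi$ is strongly convex on bounded sets. So for small $\lambda>0$, the function $\phi=\chi+\lambda g_0$ is locally convex everywhere, hence convex, and it has the stated properties. ∎
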